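\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\DeclareMathOperator{\sprt}{sprt}
\usepackage{hyperref}
\allowdisplaybreaks

\title{Generalization and Memorization from One Identity:\\ A Short Proof for the Bias Potential Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Yang and E proved that the bias potential model, trained by gradient flow and stopped early, escapes the curse of dimensionality.
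We derive their theorem from one differentiation along the training trajectory and Hoeffding's inequality for a single neuron.
No population trajectory, Rademacher complexity or vector concentration theorem is needed.
The resulting bound is smaller than theirs for all values of the parameters, and gives the rate $n^{-1/2}$ in place of $(\log d/n)^{1/4}$.
The same computation shows that the model always memorizes the samples in the long run, which removes the alternative of several limit points from their memorization result.
\end{abstract}

\section{Introduction}

A model that can represent almost any distribution can also fit the empirical distribution $Q_*^{(n)}$ of its $n$ training samples.
If it is to learn the hidden target $Q_*$, it has to do so at some intermediate time.
Yang and E \cite{yang2020} showed that this happens for the bias potential model.
Their main theorem \cite[Theorem 3.3]{yang2020} states that, in the setting of Section \ref{sec. model} and with probability $1-\delta$, the distribution $Q_t$ obtained by training on the samples for time $t$ satisfies
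\begin{equation}
\label{original}
KL(Q_*\|Q_t) \leq \frac{\|V_*-V_0\|_{\HS}^2}{2t} + 2\Big(4\frac{\sqrt{2\log 2d}}{\sqrt n} + \frac{\sqrt{2\log(2/\delta)}}{\sqrt n}\Big)t .
\end{equation}
Here $V_*$ and $V_0$ are the target and initial potentials, and $d$ is the dimension.

A proof of (\ref{original}) has to deal with two difficulties, and each has a short solution.
\begin{enumerate}
\item The flow follows the wrong loss:

Training on the samples instead of on $Q_*$ adds a constant drift $-\xi$ to the parameter $a_t$.
We cancel the drift by measuring the distance from $a_t+t\xi$ to the target parameter.
One differentiation then gives an exact identity for the test error.

\item There are infinitely many neurons:

The identity involves only $\|\xi\|^2$, which is the \emph{average} over the neurons of their squared sampling errors.
By Jensen's inequality, an exponential moment bound for one neuron passes to this average at no cost.
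\end{enumerate}

Section \ref{sec. model} recalls the model and Section \ref{sec. dynamics} states the results.
The whole proof of (\ref{original}) is in Section \ref{sec. proof generalization}.
Section \ref{sec. proof memorization} reuses the identity to prove memorization, and Section \ref{sec. discussion} compares the available proofs.

Notation: bold letters are vectors in Euclidean space, $\sprt P$ is the support of $P$, and $C(K)$ carries the supremum norm. A dot denotes a time derivative.

\subsection{Related works}
\begin{itemize}
\item The original proof:
In \cite{yang2020}, a Lyapunov function gives a convergence rate for a second flow, trained on $Q_*$ itself.
A stability estimate compares the two flows, and Rademacher complexity bounds the sampling error uniformly over the neurons.
The survey \cite[Section 6.1]{yang2022} keeps this split into training error and generalization gap.

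\item Basic inequalities:
The closest method is that of Paik, Zhou, Telgarsky and Tibshirani \cite{paik2025}, which builds on \cite{wu2025} among others.
For the gradient flow of a convex $f$, the analogue of their Theorem 1 reads
\begin{equation}
\label{basic}
2t\big(f(a_t)-f(z)\big) \leq \|a_0-z\|^2-\|a_t-z\|^2 \quad\text{for all } z.
\end{equation}
They use their inequality to analyze early stopping in generalized linear models, where the training and test losses also differ by a linear term.
Working with a single trajectory is therefore a known idea, and (\ref{basic}) leads to the same deterministic bound (\ref{deterministic}) as our identity.
Our energy is the classical Lyapunov function that underlies (\ref{basic}) and \cite[Proposition 3.1]{yang2020}, with the square in $\xi$ completed.

\item Concentration:
The norm of an empirical mean in a Hilbert space is usually controlled by the bounded differences inequality \cite[Chapter 6]{boucheron2013}.
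We instead average a scalar exponential moment over a fixed parameter distribution, a device borrowed from PAC-Bayesian analysis \cite{mcallester2003}.

\item Long-time behavior:
Proposition 3.7 of \cite{yang2020} proves memorization provided that the trajectory has only one weak limit point.
For a different, adversarial model, \cite{yang2021} proves it without this proviso.
The estimate (\ref{speed}) by which we remove the proviso is classical for convex gradient flows \cite{brezis1973}, \cite[Chapter 4]{ambrosio2008}. See also \cite{hirai2024} for objectives that are unbounded below.
\end{itemize}

\section{Bias Potential Model}
\label{sec. model}

The model goes back to \cite{valsson2014}. Our assumptions are those of \cite[Section 3.2]{yang2020}.

\subsection{Function representation}

Let $\sigma$ be the ReLU function, and let $\rho_0$ be a probability distribution on $\{\w\in\R^{d+1}: \|\w\|_1\leq 1\}$.
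Write $\lb\cdot,\cdot\rb$ and $\|\cdot\|$ for the inner product and norm of $L^2(\rho_0)$.
Each $\x\in[-1,1]^d$ has a feature $\phi(\x)\in L^2(\rho_0)$, and each parameter $a\in L^2(\rho_0)$ defines a potential $V_a$:
\begin{equation*}
\phi(\x)(\w) = \sigma\big(\w\cdot(\x,1)\big)\in[0,1], \qquad V_a(\x) = \lb a,\phi(\x)\rb .
\end{equation*}
These potentials form the space $\HS$, with norm $\|V\|_{\HS} = \min\{\|a\| : V_a=V\}$.

\subsection{Distribution representation}

Fix a base distribution $P$ on $[-1,1]^d$. The parameter $a$ generates the distribution
\begin{equation*}
Q(a) = \frac{e^{-V_a}}{Z(a)}P, \qquad Z(a) = \E_P[e^{-V_a}] .
\end{equation*}
For any distribution $Q$ on $[-1,1]^d$, let $m(Q)=\E_Q[\phi]\in L^2(\rho_0)$ be its mean feature.
Since $\phi$ is bounded, we may differentiate under the expectation, and $\nabla\log Z(a) = -m(Q(a))$.

\subsection{Training objective and training rule}
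\label{sec. training}

The target $Q_*$ is generated by a potential $V_*\in\HS$, and $Q_*^{(n)}$ is the empirical distribution of i.i.d.\ samples $\x_1,\dots,\x_n$ from $Q_*$.
From any $a_0\in L^2(\rho_0)$, we run gradient flow on $L^{(n)}(a) = \E_{Q_*^{(n)}}[V_a]+\log Z(a)$:
\begin{equation}
\label{flow}
\dot a_t = m(Q_t)-m(Q_*^{(n)}), \qquad Q_t := Q(a_t), \quad V_t := V_{a_t}.
\end{equation}
The derivative of $a\mapsto m(Q(a))$ is $-\mathrm{Cov}_{Q(a)}(\phi)$, an operator of norm at most $1$, so (\ref{flow}) has a unique global solution.
Our $Q_t$ is called $Q_t^{(n)}$ in \cite{yang2020}. We drop the superscript because no other trajectory appears.

\section{Training Dynamics}
\label{sec. dynamics}

\subsection{Generalization ability}

\begin{theorem}[Generalization ability]
\label{thm. generalization}
Let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $t>0$,
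\begin{equation}
\label{main}
KL(Q_*\|Q_t) \leq \frac{\|V_*-V_0\|_{\HS}^2}{2t} + \frac t2 \min\Big\{1,\frac{\log(3/\delta)}{n}\Big\} .
\end{equation}
In particular, (\ref{original}) holds.
\end{theorem}

Balancing the two terms gives the Monte-Carlo rate, which \cite{yang2020} names as the desirable one.

\begin{corollary}[Early stopping]
If $V_0\neq V_*$ and $T=\|V_*-V_0\|_{\HS}\sqrt{n/\log(3/\delta)}$, then with probability at least $1-\delta$,
\begin{equation*}
KL(Q_*\|Q_T) \leq \|V_*-V_0\|_{\HS}\sqrt{\frac{\log(3/\delta)}{n}} .
\end{equation*}
\end{corollary}

The theorem comes from the following identity. It holds for every sample, and all its terms are nonnegative.

\begin{lemma}[Energy identity]
\label{lemma. identity}
Let $\bar a\in L^2(\rho_0)$, $\bar Q=Q(\bar a)$ and $\xi=m(Q_*^{(n)})-m(\bar Q)$. For all $t\geq0$,
\begin{equation*}
t\,KL(\bar Q\|Q_t) + \frac12\|a_t+t\xi-\bar a\|^2 + \int_0^t \Big(KL(Q_s\|\bar Q)+s\|\dot a_s\|^2\Big)ds
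= \frac12\|a_0-\bar a\|^2+\frac{t^2}{2}\|\xi\|^2 .
\end{equation*}
\end{lemma}

\subsection{Memorization}

Theorem \ref{thm. generalization} keeps only the first term on the left of the identity. Keeping only the last term determines the long-time limit.

\begin{proposition}[Memorization]
\label{prop. memorization}
Let $K=\sprt P$, and suppose that $\HS$ is dense in $C(K)$.
Then, almost surely, $Q_t$ converges weakly to $Q_*^{(n)}$ as $t\to\infty$.
If in addition $P$ has no atoms, then $Q_*$ is not a limit point, and both $KL(Q_*\|Q_t)$ and $\|V_t\|_{\HS}$ tend to infinity.
\end{proposition}

\begin{remark}
This contains \cite[Proposition 3.7]{yang2020}, where $P$ is uniform on a set of positive volume and $\sprt\rho_0$ meets every open ray from the origin.
To check density in that case, let a signed measure $\mu$ on $K$ annihilate $\HS$.
The continuous function $\w\mapsto\int\sigma(\w\cdot(\x,1))\,d\mu(\x)$ vanishes on $\sprt\rho_0$, hence everywhere by homogeneity.
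ReLU neurons span a dense subspace of $C(K)$ \cite[Theorem 3.1]{pinkus1999}, so $\mu=0$.
\end{remark}

\section{Proofs}
\label{sec. proofs}

\subsection{Proof of Generalization Ability}
\label{sec. proof generalization}

We quote only Hoeffding's inequality \cite{hoeffding1963}: if $Y$ is the mean of $n$ independent random variables with values in $[0,1]$, then $\mathbb P(|Y-\E Y|>r)\leq 2e^{-2nr^2}$ for all $r\geq0$.

\begin{proof}[Proof of Lemma \ref{lemma. identity}]
Put $g=m(Q_t)-m(\bar Q)$, so that $\dot a_t=g-\xi$. We have
\begin{equation*}
\log\frac{d\bar Q}{dQ_t} = \lb a_t-\bar a,\phi\rb+\log Z(a_t)-\log Z(\bar a).
\end{equation*}
Integrate this against $\bar Q-Q_t$. Also integrate it against $\bar Q$ and differentiate in $t$. The results are
\begin{equation}
\label{two facts}
KL(\bar Q\|Q_t)+KL(Q_t\|\bar Q) = -\lb a_t-\bar a,g\rb, \qquad \frac{d}{dt}KL(\bar Q\|Q_t) = -\lb \dot a_t,g\rb .
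\end{equation}
Therefore
\begin{align*}
\frac{d}{dt}\Big[t\,KL(\bar Q\|Q_t)+\frac12\|a_t+t\xi-\bar a\|^2\Big]
&= KL(\bar Q\|Q_t)-t\lb g-\xi,g\rb+\lb a_t+t\xi-\bar a,g\rb\\
&= -KL(Q_t\|\bar Q)-t\|g\|^2+2t\lb\xi,g\rb\\
&= -KL(Q_t\|\bar Q)-t\|\dot a_t\|^2+t\|\xi\|^2 .
\end{align*}
Integrating in time gives the identity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm. generalization}]
Choose $\bar a$ with $V_{\bar a}=V_*$ and $\|\bar a-a_0\|=\|V_*-V_0\|_{\HS}$. Lemma \ref{lemma. identity} gives, for all $t>0$,
\begin{equation}
\label{deterministic}
KL(Q_*\|Q_t)\leq\frac{\|V_*-V_0\|_{\HS}^2}{2t}+\frac t2\|\xi\|^2, \qquad \xi=\frac1n\sum_{i=1}^n\phi(\x_i)-\E_{Q_*}[\phi].
\end{equation}
For fixed $\w$, the number $\xi(\w)$ is a centered mean of $n$ independent variables with values in $[0,1]$.
So $|\xi(\w)|\leq1$, and Hoeffding's inequality reads $\mathbb P(e^{n\xi(\w)^2}>s)\leq 2s^{-2}$ for $s\geq1$.
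By Jensen's inequality for $\rho_0$ and Fubini's theorem,
\begin{equation*}
\E\,e^{n\|\xi\|^2} \leq \int \E\,e^{n\xi(\w)^2}\,d\rho_0(\w) \leq 1+\int_1^\infty 2s^{-2}\,ds = 3 .
\end{equation*}
By Markov's inequality, $n\|\xi\|^2\leq\log(3/\delta)$ with probability at least $1-\delta$. As $\|\xi\|\leq1$, this proves (\ref{main}).
Finally, (\ref{main}) implies (\ref{original}), since $\min\{1,x\}\leq\sqrt x$ and $\log(3/\delta)\leq2\log(2/\delta)$.
\end{proof}

\subsection{Proof of Memorization}
\label{sec. proof memorization}

\begin{proof}[Proof of Proposition \ref{prop. memorization}]
By Section \ref{sec. training}, $\ddot a_t=-\mathrm{Cov}_{Q_t}(\phi)\,\dot a_t$, so $\|\dot a_t\|$ is nonincreasing.
The integral in Lemma \ref{lemma. identity} is thus at least $t^2\|\dot a_t\|^2/2$, and for every $\bar a$,
\begin{equation}
\label{speed}
\|m(Q_t)-m(Q_*^{(n)})\|^2 = \|\dot a_t\|^2 \leq \frac{\|a_0-\bar a\|^2}{t^2}+\|m(Q(\bar a))-m(Q_*^{(n)})\|^2 .
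\end{equation}

The last term can be made arbitrarily small. Almost surely all $\x_i$ lie in $K$. Consider the positive continuous densities
\begin{equation*}
f_k(\x)=\frac1n\sum_{i=1}^n\frac{e^{-k|\x-\x_i|}}{\E_P[e^{-k|\cdot-\x_i|}]} .
\end{equation*}
For $r>0$, the $P$-integral of the $i$-th fraction outside the ball $B_{2r}(\x_i)$ is at most $e^{-kr}/P(B_r(\x_i))$. Hence $f_kP\to Q_*^{(n)}$ weakly as $k\to\infty$.
Choose $\bar a_k$ with $|V_{\bar a_k}+\log f_k|\leq1/k$ on $K$.
The density of $Q(\bar a_k)$ lies between $e^{-2/k}f_k$ and $e^{2/k}f_k$, so $Q(\bar a_k)\to Q_*^{(n)}$ weakly as well.
Thus $m(Q(\bar a_k))\to m(Q_*^{(n)})$ at every $\w$, and in $L^2(\rho_0)$ by bounded convergence.

Letting $t\to\infty$ and then $k\to\infty$ in (\ref{speed}) gives $m(Q_t)\to m(Q_*^{(n)})$.
So $\E_{Q_t}[V]\to\E_{Q_*^{(n)}}[V]$ for all $V\in\HS$, and by density for all $V\in C(K)$. This is the claimed weak convergence.

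If $P$ has no atoms, then $Q_*$ and $Q_*^{(n)}$ are mutually singular.
The KL divergence is lower semicontinuous under weak convergence \cite[Lemma 1.4.3]{dupuis1997}, so
\begin{equation*}
\liminf_{t\to\infty}KL(Q_*\|Q_t)\geq KL(Q_*\|Q_*^{(n)})=\infty .
\end{equation*}
By (\ref{two facts}), $KL(Q_*\|Q_t)\leq\E_{Q_*-Q_t}[V_t-V_*]\leq2\|V_t-V_*\|_{\HS}$. Hence $\|V_t\|_{\HS}\to\infty$.
\end{proof}

\section{Discussion}
\label{sec. discussion}

The table compares our proof of (\ref{original}) with the original one, and with the shortest alternative that we can assemble from the literature.
We have not seen that alternative written out for this model. It also reaches the rate $n^{-1/2}$, so our gain over it lies in the argument and not in the rate.

\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{0.17\textwidth}|p{0.36\textwidth}|p{0.35\textwidth}|}
\hline
Proof & Deterministic part & Probabilistic part\\
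\hline
Yang and E \cite{yang2020} & Convexity of the loss; rate for the population flow; stability of two flows; Lipschitz bound for the loss & Supremum over neurons: Rademacher bound, symmetrization and bounded differences\\
\hline
Adapting \cite{paik2025} and \cite{boucheron2013} & Convexity of the loss; inequality (\ref{basic}); passage to the test loss by Cauchy--Schwarz and Young & Norm in a Hilbert space: second moment and bounded differences (a martingale argument)\\
\hline
Section \ref{sec. proof generalization} & One derivative, and $KL\geq0$ & One neuron: scalar Hoeffding, then Jensen and Markov\\
\hline
\end{tabular}
\end{center}

We close with two comments.
\begin{itemize}
\item Convexity is still present, but it needs no separate proof. The gap in the tangent inequality for the loss is exactly the reverse divergence $KL(Q_t\|\bar Q)$.

\item Section \ref{sec. proof generalization} uses the ReLU activation, the cube and the $l^1$ ball only to ensure $0\leq\phi\leq1$.
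It does rely on the sampling error being a constant drift.
This fails when the inner weights $\w$ are trained too, and the argument does not cover that case.
\end{itemize}

\end{document}
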